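# A First-Moment Proof of the Channel Coding Theorem with Asymmetric Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Altuğ, Mıhçak, Özyeşil and Monga showed that a decoder holding only a perturbed copy of an i.i.d. random codebook supports reliable communication up to the rate $\max_{p(x)} I(U;Y)$. Here $X$, $U$ and $Y$ are letters of the encoder codeword, the decoder codeword and the channel output. We give a short proof under the same assumptions: finite alphabets, a memoryless channel and a memoryless perturbation. Each direction is the expectation of one pointwise inequality, obtained by applying $\ln t\le t$ to a normalized likelihood ratio or to its reciprocal. No typical set, threshold, union bound or Fano inequality is needed. As in the original proof, small maximal error is obtained by discarding half of the codewords, and the converse refers to the random draw of the codebooks. The converse comes out in its strong form.

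## I. Introduction

Suppose that a transmitter draws a codebook at random, and that the receiver is given only a noisy copy of it. The transmitter sends one of its own codewords over a noisy channel. The receiver must find the index of that codeword by comparing the channel output with its copy.

Altuğ, Mıhçak, Özyeşil and Monga [1] proposed this model for *robust signal hashing*. The encoder codewords stand for private content, the decoder codewords for hash values, and the channel output for a distorted copy to be identified. Their main result [1, Theorem 3.1] is that the capacity for i.i.d. codewords is $C=\max_{p(x)}I(U;Y)$. They prove achievability by joint typicality. Their converse combines an injectivity lemma for the decoder codebook with the Fano and data processing inequalities.

We next place this result among related ones. For fixed $p(x)$, the model is the biometric identification problem, whose capacity was found by Willems, Kalker, Goseling and Linnartz [2]. Exponential strong converses for that problem appear in [3], [4]. As Merhav [5] notes, the problem is formally ordinary random coding for the channel from $U$ to $Y$. Short proofs of Shannon's theorem therefore carry over, and they are the right standard of comparison. The simplest that we know are the following.

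- Lomnitz and Feder [6] recover a bound of Shannon [7]. They condition on the sent and received words, and apply Markov's inequality and the union bound. They then split the outcomes at a threshold and invoke the law of large numbers.
- Yassaee, Aref and Gohari [8] use a randomized decoder and a conditional Jensen inequality. The resulting nonlinear expectation is then estimated by a limit theorem.
- Both of these arguments give achievability only. The converse is supplied separately, by Fano's inequality and data processing [9], or by a threshold and a tail estimate as in Wolfowitz [10] and Verdú and Han [11].

Elkayam and Feder [12] have recently derived sharp bounds in both directions from the distribution of a dithered pairwise error probability. Our aim is instead to need as little as possible. We keep the unit-mean identity used in [6], [8] and the summation over disjoint decoding sets used in [10], [11]. We show that these two facts can be used *linearly*. This removes the intermediate probability bounds and the thresholds, and it turns the two directions into the same argument.

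**Main Results:** We work under the assumptions of [1]:

(i) the alphabets are finite;

(ii) the channel and the codebook perturbation are memoryless;

(iii) all letters of the encoder codebook are drawn independently from one distribution $p(x)$.

Consider $N$ codewords of length $n$, and write $I=I(U;Y)$. With probabilities averaged over the codebooks, we prove that

$$(nI-\ln N)\,\Pr(\text{error})\le 1+\sqrt{n|\mathcal Y|}\qquad\text{for the maximum-likelihood decoder,}$$

$$(\ln N-nI)\,\Pr(\text{no error})\le 1+\sqrt{n|\mathcal Y|}\qquad\text{for every decoder.}$$

The coding theorem follows, with the usual expurgation for maximal error. The contribution is the proof, which we have not found in the literature. Neither the capacity formula nor the existence of a strong converse is new.

Section II sets up the model. Section III states the theorem, and its two directions are proved in Sections III-A and III-B. Section III-C gives an example that explains the conventions in the statement. Section IV concludes.

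## II. Notation and Problem Statement

### A. Notation

Boldface symbols are vectors of length $n$, and a single-letter distribution applied to vectors means the corresponding product distribution. The indicator of an event $A$ is $1_A$. Logarithms are natural and rates are in nats. Dividing all rates by $\ln 2$ gives the units of [1].

### B. Problem Statement

Fix finite alphabets $\mathcal X,\mathcal U,\mathcal Y$, a channel $p(y|x)$ and a perturbation $p(u|x)$. Given a distribution $p(x)$ and positive integers $n,N$, consider the following experiment.

(i) The encoder codebook $\mathcal C_X=(\mathbf X(1),\dots,\mathbf X(N))$ is drawn with independent letters of law $p(x)$.

(ii) Each letter passes independently through $p(u|x)$. This gives the decoder codebook $\mathcal C_U=(\mathbf U(1),\dots,\mathbf U(N))$.

(iii) A message $W$ is chosen uniformly from $\{1,\dots,N\}$, independently of the codebooks. The word $\mathbf X(W)$ passes through the memoryless channel $p(y|x)$, with fresh randomness, and the output is $\mathbf Y$.

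Put $p(u,y)=\sum_x p(x)p(u|x)p(y|x)$. Given $W=w$, the triples $(X_i(w),U_i(w),Y_i)$ are i.i.d. with law $p(x)p(u|x)p(y|x)$, and they are independent of all other rows. Summing out the encoder letters gives

$$\Pr\big(\mathcal C_U=(\mathbf u(1),\dots,\mathbf u(N)),\ \mathbf Y=\mathbf y\ \big|\ W=w\big)=p(\mathbf y|\mathbf u(w))\prod_{j=1}^N p(\mathbf u(j)).\tag{1}$$

A *decoder* is a map $g:\mathcal Y^n\to\{0,1,\dots,N\}$ chosen as a function of $\mathcal C_U$, where $0$ means no decision. The error event is $\mathcal E=\{g(\mathbf Y)\ne W\}$. By (1), the error probability of message $w$ given the decoder codebook is

$$\lambda_w=\sum_{\mathbf y}p(\mathbf y|\mathbf U(w))\,1_{\{g(\mathbf y)\neq w\}},$$

as in [1, eq. (3)]. It is a function of $\mathcal C_U$, and $\mathbb E\lambda_w=\Pr(\mathcal E\mid W=w)$.

*Definition 2.1:* An $(M,n)$ *i.i.d. asymmetric code* consists of a distribution $p(x)$, codebooks drawn as above with $M\le N\le 2M$ rows, a decoder, and a set $\mathcal S$ of $M$ retained messages chosen as a function of $\mathcal C_U$. The code is *unexpurgated* if $N=M$. Its maximal and average error probabilities are

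$$\lambda^{(n)}=\max_{w\in\mathcal S}\lambda_w,\qquad P_e^{(n)}=\frac1M\sum_{w\in\mathcal S}\lambda_w .$$

*Remark 2.1:* The definition makes explicit two conventions in the proofs of [1]. The achievability proof there ends by discarding half of a random codebook. The converse there computes with the i.i.d. law of the codewords, so it concerns the random draw. We prove both directions for one class of codes that covers both uses. Section III-C shows why the conventions are needed.

## III. The Coding Theorem for I.I.D. Asymmetric Codebooks

*Definition 3.1:* The *information capacity* is $C=\max_{p(x)}I(U;Y)$, where $(U,Y)\sim p(u,y)$. The maximum exists by continuity and compactness.

*Theorem 3.1:* (Coding Theorem) In the setting of Section II-B, let $R\ge0$ and $M=\lceil e^{nR}\rceil$.

(a) If $R<C$, there is a sequence of $(M,n)$ i.i.d. asymmetric codes with $\mathbb E\lambda^{(n)}\to0$. In particular, there are realizations of the codebooks whose maximal error probability tends to $0$. There is also a sequence of unexpurgated codes with $\max_w\mathbb E\lambda_w\to0$.

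(b) If $R>C$, every sequence of $(M,n)$ i.i.d. asymmetric codes has $\mathbb EP_e^{(n)}\to1$, and hence $\mathbb E\lambda^{(n)}\to1$. The distribution $p(x)$ may depend on $n$.

By (b), $R\le C$ whenever $\lambda^{(n)}\to0$ in probability. The same holds for unexpurgated codes with $\max_w\mathbb E\lambda_w\to0$. Thus [1, Theorem 3.1] follows whether the maximum over messages is taken before or after averaging over the codebooks.

For a given $p(x)$, write $I=I(U;Y)$ and define

$$L_j=\frac{p(\mathbf Y|\mathbf U(j))}{p(\mathbf Y)},\qquad L=L_W,\qquad D=|\ln L-nI| .$$

Almost surely these are well defined and $L>0$. Since $\ln t\le t$ for $t>0$,

$$nI-\ln N\ \le\ D+\ln\frac LN\ \le\ D+\frac LN,\tag{2}$$

$$\ln N-nI\ \le\ D+\ln\frac NL\ \le\ D+\frac NL.\tag{3}$$

We will average (2) over the error event and (3) over its complement. The term $D$ is small because $\ln L$ is a sum of $n$ independent terms of mean $I$.

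*Lemma 3.1:* For every $p(x)$ and every $w$, we have $\mathbb E[D\mid W=w]\le\sqrt{n|\mathcal Y|}$.

*Proof:* This is a variance computation, given in Appendix I. ■

### A. Achievability

*Theorem 3.2:* (Achievability) Let $g(\mathbf y)$ be the smallest index $j$ that maximizes $p(\mathbf y|\mathbf U(j))$. Then, for all $p(x)$, $n$, $N$ and $w$,

$$(nI-\ln N)\,\mathbb E\lambda_w\le 1+\sqrt{n|\mathcal Y|}.\tag{4}$$

*Proof:* Condition on $W=w$. If an error occurs, then $L\le L_j$ for some $j\ne w$. Hence (2) gives

$$(nI-\ln N)\,1_{\mathcal E}\ \le\ D+\frac1N\sum_{j\ne w}L_j .$$

For $j\neq w$, the words $\mathbf U(j)$ and $\mathbf Y$ are independent by (1). So $L_j$ has mean $\sum_{\mathbf u,\mathbf y}p(\mathbf u)p(\mathbf y|\mathbf u)=1$. Take expectations and apply Lemma 3.1. ■

*Proof of Theorem 3.1(a):* Choose $p(x)$ with $I=C$. For $N=M$ or $N=2M$ we have $nI-\ln N=n(C-R)+O(1)$, so (4) gives $\max_w\mathbb E\lambda_w\to0$. The choice $N=M$ proves the claim about unexpurgated codes.

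Now take $N=2M$ and retain the $M$ messages with the smallest $\lambda_w$. Each of the $M$ discarded messages has $\lambda_w\ge\lambda^{(n)}$, so

$$\mathbb E\lambda^{(n)}\le\frac1M\sum_{w=1}^{2M}\mathbb E\lambda_w\le 2\max_w\mathbb E\lambda_w\longrightarrow0 .$$

For each $n$, some realization has $\lambda^{(n)}$ at most this mean. The decoder need not store the discarded rows, since removing competitors cannot increase the error probability of a retained message. ■

### B. Converse

*Theorem 3.3:* (Converse) For all $p(x)$, $n$ and $N$, and for every decoder,

$$(\ln N-nI)\,\Pr(\mathcal E^c)\le 1+\sqrt{n|\mathcal Y|}.\tag{5}$$

*Proof:* By (3),

$$(\ln N-nI)\,1_{\mathcal E^c}\ \le\ D+\frac NL\,1_{\mathcal E^c}.$$

Given $\mathcal C_U$, the outcome $(W,\mathbf Y)=(w,\mathbf y)$ has probability $p(\mathbf y|\mathbf U(w))/N$. When this probability is positive, its product with $N/L$ equals $p(\mathbf y)$. Each $\mathbf y$ is decoded to at most one message, so

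$$\mathbb E\Big[\frac NL\,1_{\mathcal E^c}\ \Big|\ \mathcal C_U\Big]\le\sum_{w=1}^N\ \sum_{\mathbf y:\,g(\mathbf y)=w}p(\mathbf y)\le1 .$$

Take expectations and apply Lemma 3.1. ■

*Proof of Theorem 3.1(b):* For every choice of $p(x)$ we have $\ln N-nI\ge n(R-C)>0$. Also,

$$\Pr(\mathcal E^c)=\frac1N\,\mathbb E\sum_{w=1}^N(1-\lambda_w)\ \ge\ \frac MN\,\big(1-\mathbb EP_e^{(n)}\big).$$

Since $N\le2M$, inequality (5) yields

$$1-\mathbb EP_e^{(n)}\le\frac{2\big(1+\sqrt{n|\mathcal Y|}\big)}{n(R-C)}\longrightarrow0 .$$

Finally, $P_e^{(n)}\le\lambda^{(n)}\le1$. ■

*Remark 3.1:* The fact that a competing likelihood ratio has mean one is the identity behind [6, eq. (2)] and [8, Theorem 1]. The sum over decoding sets goes back to [10], [11], and the expurgation is standard [9]. The simplification lies in (2) and (3). They reduce each direction to a first moment, so that no tail probability has to be estimated and no slack parameter has to be chosen.

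### C. Binary Erasure Case

This example is not part of the proof. It shows the need for the two conventions of Remark 2.1. Let $X$ be binary and $Y=X$. Let $U$ equal $X$ with probability $7/8$ and be an erasure symbol otherwise. Then $I(U;Y)=\frac78H(X)$, so $C=\frac78\ln2$.

(i) *The converse cannot hold for every realization.* Take $p(x)$ uniform and $N=M=2^n$. With positive probability, the rows are all distinct and no letter is erased. Such a realization has zero error at the rate $\ln2>C$.

(ii) *Without expurgation, a drawn codebook can have large maximal error below capacity.* Take $N=M$ and $\frac12\ln3<R<\frac78\ln2$, which is a nonempty interval. The decoder codewords are $M$ i.i.d. samples from a set of size $3^n$. The probability that they are distinct is largest for the uniform law, by Maclaurin's inequality. It is therefore at most $\exp\big(-M(M-1)/(2\cdot3^n)\big)$, which tends to $0$. If $\mathbf U(w)=\mathbf U(w')$ with $w\ne w'$, then $\lambda_w+\lambda_{w'}\ge1$. Hence $\lambda^{(n)}\ge\frac12$ with probability tending to one, for every $p(x)$ and every decoder.

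## IV. Conclusion

For finite memoryless systems with i.i.d. asymmetric codebooks, the coding theorem reduces to two first moments. The mean of $(L/N)1_{\mathcal E}$ is at most one under maximum-likelihood decoding, and the mean of $(N/L)1_{\mathcal E^c}$ is at most one under any decoding. The inequality $\ln t\le t$ and one variance bound turn these facts into achievability and the strong converse. The price is quantitative: the bounds decay like $n^{-1/2}$, whereas finer methods such as those of [3], [4] give exponential decay. The capacity theorem itself requires no rate of decay.

## Appendix I
## Proof of Lemma 3.1

Let $(U,Y)\sim p(u,y)$ and $\ell=p(Y|U)/p(Y)$, so that $\mathbb E\ln\ell=I$. Since $\ell\le1/p(Y)$, we have $\mathbb E\ell\le|\mathcal Y|$. Moreover, $\mathbb E[1/\ell]=\sum_{p(u,y)>0}p(u)p(y)\le1$. The power series of the exponential gives $z^2\le e^z+e^{-z}-2$, and hence

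$$\operatorname{Var}(\ln\ell)\le\mathbb E\big[(\ln\ell)^2\big]\le\mathbb E\ell+\mathbb E[1/\ell]-2\le|\mathcal Y| .$$

By (1), given $W=w$, the variable $\ln L$ is a sum of $n$ independent copies of $\ln\ell$. Therefore

$$\big(\mathbb E[D\mid W=w]\big)^2\le\mathbb E[D^2\mid W=w]=n\operatorname{Var}(\ln\ell)\le n|\mathcal Y|.\qquad\square$$
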